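# Sharp Adaptive Minimax Regret against Smooth Logarithmic Losses over ℓ₁-Balls via Gaussian Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a comparison theorem showing that the Gaussian location model is asymptotically the hardest smooth logarithmic loss over ℓ₁-balls. It yields one predictor that attains the minimax regret within a factor $1+o(1)$ for every radius and every dimension $d$ with $\ln d=o(n)$. The regret is given by a one-dimensional formula with an explicit error bound. This closes the factor-two gap left by Miyaguchi and Yamanishi and removes their assumption $d\gg\sqrt n$. We also show that every Bayesian predictor is suboptimal: in the second-order term in high dimension, and by a constant factor when $d$ is proportional to $\sqrt n$.

## 1 Introduction

The minimax regret measures the complexity of a model by the excess loss that a predictor must accept on the worst data. We study it in the following game. At each round $t=1,\dots,n$, the environment announces real-valued losses $f_{t,x}(\theta)$, where $\theta\in\mathbb R^d$ and $x$ ranges over a σ-finite measure space $(\mathcal X,\nu)$. The predictor chooses a sub-probability density $\hat p_t$, and the environment then chooses an outcome $X_t$. The losses are measurable in $x$, may depend on the past, and satisfy two conditions.

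- They are *logarithmic*: $p_{t,x}=e^{-f_{t,x}}$ satisfies $\int p_{t,x}(\theta)\,\nu(dx)\le1$ for all $\theta\in\mathbb R^d$.
- They are *$L$-upper smooth*: for each $f=f_{t,x}$ and each $\theta_0$ there is a vector $g$ such that
$$f(\theta)\le f(\theta_0)+\langle g,\theta-\theta_0\rangle+\tfrac L2\|\theta-\theta_0\|_2^2\quad\text{for all }\theta.\tag{1}$$

Neither convexity nor differentiability is assumed. The regret over $\mathcal H\subset\mathbb R^d$ and its minimax value are
$$\mathrm{REG}_n(\hat p\mid\mathcal H)=\sup\Big\{-\sum_{t}\ln\hat p_t(X_t)-\inf_{\theta\in\mathcal H}\sum_tf_{t,X_t}(\theta)\Big\},\qquad V_n(\mathcal H)=\inf_{\hat p}\mathrm{REG}_n(\hat p\mid\mathcal H),$$
where the supremum is over all such environments. Our main interest is in $\mathcal H_B=\{\theta:\|\theta\|_1\le B\}$. Throughout we write
$$r=B\sqrt{Ln},\qquad \ell=\ln(d/r).$$

For fixed $B,L$ and $\omega(1)=\ell=o(n)$, Miyaguchi and Yamanishi (2019) proved
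$$\big(\tfrac12-o(1)\big)\,r\sqrt{2\ell}\ \le\ V_n(\mathcal H_B)\ \le\ (1+o(1))\,r\sqrt{2\ell}.\tag{2}$$
Their upper bound is attained by a Bayesian predictor with the spike-and-tails (ST) prior, which does not depend on $B$. The Gaussian location model has since become well understood through convex geometry (Mourtada, 2023). That theory bounds $V_n$ only from below, because it concerns a single loss.

Two questions remain. **(Q1)** *What is the sharp value of $V_n(\mathcal H_B)$, including for $d=O(\sqrt n)$, and can it be attained without knowing $B$?* **(Q2)** *Can a Bayesian predictor attain it?*

We answer them as follows.

- We bound the regret for arbitrary smooth logarithmic losses by the Gaussian regret with leading constant one (Theorem 6).
- We deduce that $V_n(\mathcal H_B)\sim d\,\psi(r/d)$ for an explicit scalar function $\psi$, and that one predictor attains this for all $B$ (Theorem 8 and Corollary 9). When $\omega(1)=\ell=o(n^{1/15})$, this refines (2) to
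$$V_n(\mathcal H_B)=r\sqrt{2\ell-2\ln\ell+2-\ln(2\pi)+o(1)}.$$
- In the same regime, the best prior has the larger regret $r\sqrt{2\ell-\ln\ell+\ln8-2+o(1)}$. When $d$ is proportional to $r$, every prior loses a constant factor (Theorem 11).

Section 2 evaluates the Gaussian regret and Section 3 proves the comparison. Section 4 contains the main theorem, and Section 5 treats Bayesian predictors. Other norms and earlier work are discussed in Section 6, and limitations in Section 7. The lower bounds are proved in the appendices.

## 2 Gaussian Minimax Regret

We write $\mu[\cdot]$ for integration against a measure $\mu$. The letters $C,C_1$ denote absolute constants, and $C$ may change between occurrences. Let $\varphi_s$ be the density of $N(0,I_d/s)$, and define
$$G_s(\mathcal H)=\ln\int\sup_{\theta\in\mathcal H}\varphi_s(y-\theta)\,dy=G_1(\sqrt s\,\mathcal H)\ge0.$$
A product $\prod_i\varphi_{s_i}(y_i-\theta)$ factors into the density of the precision-weighted mean and a conditional density that does not involve $\theta$. Therefore
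$$\ln\int\sup_{\theta\in\mathcal H}\prod_i\varphi_{s_i}(y_i-\theta)\prod_i dy_i=G_{\sum_is_i}(\mathcal H).\tag{3}$$
By Shtarkov (1987), the minimax regret of a fixed model is the logarithm of the integral of its maximized likelihood. The Gaussian loss $-\ln\varphi_L(x-\theta)$ is logarithmic and $L$-upper smooth, so (3) gives
$$V_n(\mathcal H)\ge G_{Ln}(\mathcal H).\tag{4}$$

The next fact is known (see Mourtada, 2023, Section 5). We include the short proof.

**Lemma 1 (Dilation).** *If $\mathcal H$ is nonempty, compact and convex, then $c\mapsto G_s(c\mathcal H)$ is concave on $[0,\infty)$ and vanishes at $0$. In particular, $G_s(c\mathcal H)\le c\,G_s(\mathcal H)$ for $c\ge1$.*

*Proof.* The function $\operatorname{dist}(y,c\mathcal H)$ is jointly convex in $(y,c)$. Hence the integrand defining $G_s(c\mathcal H)$ is jointly log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). ∎

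Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\lambda,\beta>0$ put
$$h_\lambda(x)=\sup_{\theta\in\mathbb R}e^{x\theta-\theta^2/2-\lambda|\theta|}=e^{(|x|-\lambda)_+^2/2},$$
$$\kappa(\lambda)=\ln\int h_\lambda\phi=\ln\Big(2\Phi(\lambda)-1+\frac{2\phi(\lambda)}\lambda\Big),\qquad \psi(\beta)=\min_{\lambda>0}\{\lambda\beta+\kappa(\lambda)\}.$$
The function $\kappa$ is the penalized Shtarkov complexity computed by Miyaguchi and Yamanishi. The next two lemmas are proved in Appendices A and B.

**Lemma 2 (Shape of $\psi$).** *The minimum defining $\psi(\beta)$ is attained at a unique point. The function $\psi$ is a continuous increasing bijection of $(0,\infty)$. As $\beta\to\infty$, $\psi(\beta)\sim\ln\beta$. As $\beta=e^{-\ell}\to0$,*
$$\psi(\beta)=\beta\sqrt{2\ell-2\ln\ell+2-\ln(2\pi)+o(1)}.$$

**Lemma 3 (Scalar formula).** *Let $U=d\,\psi(r/d)$. Then*
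$$U-2-\ln(1+U)\le G_{Ln}(\mathcal H_B)\le U.$$

## 3 Gaussian Comparison

We now reverse (4) up to a small error. The plan is to replace the maximum over $\theta$ by a $q$-norm and to exchange the true rounds for Gaussian rounds one at a time. Smoothness is used only through the following consequence of (1). If $\Theta$ takes finitely many values and has mean $\theta$, then
$$\mathbb Ef(\Theta)\le f(\theta)+\tfrac L2\,\mathbb E\|\Theta-\theta\|_2^2.\tag{5}$$

### 3.1 Lemmas for a Single Round

Let $p_x=e^{-f_x}$, where the loss is logarithmic and $L$-upper smooth. Its Rényi integrals are at most those of the Gaussian model.

**Lemma 4 (Rényi bound).** *For $q\ge1$ and $\theta,m\in\mathbb R^d$,*
$$\int p_x(\theta)^q\,p_x(m)^{1-q}\,\nu(dx)\le e^{q(q-1)L\|\theta-m\|_2^2/2}.$$

*Proof.* Let $\Theta$ equal $\theta'=m+q(\theta-m)$ with probability $1/q$, and $m$ otherwise. Its mean is $\theta$, and $\mathbb E\|\Theta-\theta\|_2^2=(q-1)\|\theta-m\|_2^2$. Multiplying (5) by $q$ and exponentiating gives
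$$p_x(\theta)^qp_x(m)^{1-q}\le p_x(\theta')\,e^{q(q-1)L\|\theta-m\|_2^2/2}.$$
Now integrate over $x$. ∎

On a set of small diameter, a slightly more precise Gaussian observation therefore dominates any smooth observation.

**Lemma 5 (One-round comparison).** *Let $q\ge2$, $0<\epsilon\le1$ and $L'=(1+\epsilon)L$. Let $\mu$ be a probability measure whose support is finite and has diameter at most $D$. If $12q^2LD^2\le\epsilon$, then*
$$\int\mu[p_x^q]^{1/q}\,\nu(dx)\le\int\mu\big[\varphi_{L'}(y-\cdot)^q\big]^{1/q}\,dy.\tag{6}$$

*Proof.* Put $\tau=q^2LD^2$, $a=q(q-1)L/2$ and $a'=(1+\epsilon)a$. Translate the parameter so that the minimizer of $m\mapsto\mu[e^{a'\|\theta-m\|_2^2}]$ is the origin. By the first-order condition, the probability measure $\tilde\mu\propto e^{a'\|\theta\|_2^2}\mu$ has mean zero. The origin thus lies in the convex hull of the support, and $\|\theta\|_2\le D$ on the support. Set
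$$\Lambda(b)=\ln\mu[e^{b\|\theta\|_2^2}],\qquad \sigma^2=\Lambda'(a')=\tilde\mu[\|\theta\|_2^2].$$

By Hölder's inequality and Lemma 4, the left side of (6) is at most
$$\Big(\int p_x(0)\,\nu(dx)\Big)^{1-1/q}\Big(\int p_x(0)^{1-q}\mu[p_x^q]\,\nu(dx)\Big)^{1/q}\le e^{\Lambda(a)/q}.$$

For the right side, let $\xi\sim N(0,I_d)$, $s=q^2L'$ and
$$Y=\tilde\mu\big[e^{\sqrt s\langle\xi,\theta\rangle-s\|\theta\|_2^2/2}\big].$$
Factoring out $\varphi_{L'}(y)$ shows that the right side equals $e^{\Lambda(a')/q}\,\mathbb EY^{1/q}$. By Jensen's inequality it suffices to prove
$$-\mathbb E\ln Y\le\Lambda(a')-\Lambda(a).\tag{7}$$

We have $\mathbb EY=1$ and $sD^2\le2\tau$. Since $\tilde\mu$ is centered, Jensen's inequality gives $Y\ge e^{-s\sigma^2/2}\ge e^{-\tau}$. Centering and the bound $e^z-1-z\le z^2e^{|z|}/2$ also give
$$\operatorname{Var}Y=\tilde\mu^{\otimes2}\big[e^{s\langle\theta,\theta'\rangle}-1-s\langle\theta,\theta'\rangle\big]\le\tfrac12s^2D^2\sigma^2e^{2\tau}\le2q^2L\sigma^2\tau e^{2\tau}.$$
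Consequently
$$-\mathbb E\ln Y\le\mathbb E[1/Y]-1=\mathbb E\big[(Y-1)^2/Y\big]\le2q^2L\sigma^2\tau e^{3\tau}.$$
On the other hand, $\Lambda$ is convex and $\Lambda'(a')\le e^{(a'-a)D^2}\Lambda'(a)$. As $q^2L/4\le a\le q^2L/2$,
$$\Lambda(a')-\Lambda(a)\ge\epsilon a\,\Lambda'(a)\ge\tfrac14\epsilon q^2L\sigma^2e^{-\tau/2}.$$
Thus (7) holds whenever $\epsilon\ge8\tau e^{7\tau/2}$. This is satisfied because $\tau\le\epsilon/12\le1/12$ and $8e^{7/24}<12$. ∎

### 3.2 Comparison over All Rounds

Call a finite set $\mathcal N\subset\mathbb R^d$ a *$v$-rounding* of $\mathcal H$ if each $\theta\in\mathcal H$ is the mean of an $\mathcal N$-valued random vector $\Theta$ with $\mathbb E\|\Theta-\theta\|_2^2\le v$.

The diameter of $\mathcal N$ is usually too large for Lemma 5. We reduce it by adding one fictitious Gaussian observation, whose precision is an $\epsilon$-fraction of the total.

**Theorem 6 (Gaussian comparison).** *Let $\mathcal N$ be a $v$-rounding of $\mathcal H$, let $H\ge\max\{1,\ln|\mathcal N|\}$, and let $0<\epsilon\le1$. There is a predictor with*
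$$\mathrm{REG}_n(\hat p\mid\mathcal H)\le G_{(1+2\epsilon)Ln}(\mathcal N)+\frac{Lnv}2+\frac{56H^{3/2}}{\epsilon\sqrt n}+1.$$

*Proof.* Summing (5) over the rounds shows that the best cumulative loss in $\mathcal N$ exceeds that in $\mathcal H$ by at most $Lnv/2$. It remains to compete with $\mathcal N$.

Put $q=\epsilon\sqrt{n/(768H)}$, so that $H/q\le28H^{3/2}/(\epsilon\sqrt n)$. If $q<2$, the uniform prior on $\mathcal N$ has regret at most $H\le2H/q$, and we are done. Assume $q\ge2$.

*Localization.* Let $s_0=\epsilon Ln$ and $\rho^2=16H/s_0$. Let $\hat\theta(y)$ be the point of $\mathcal N$ nearest to $y$, with ties broken in a fixed order. Define
$$k_y(\theta)=2\varphi_{s_0}(y-\theta)\,\mathbf 1\{\|\theta-\hat\theta(y)\|_2\le\rho\},\qquad\theta\in\mathcal N.$$
If $y\sim N(\theta,I_d/s_0)$, another point $\theta'$ is at least as close to $y$ as $\theta$ with probability at most $e^{-s_0\|\theta-\theta'\|_2^2/8}$. A union bound gives
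$$\int k_y(\theta)\,dy\ge2(1-e^{H-2H})\ge1.\tag{8}$$
The support of $k_y$ is nonempty and has diameter at most $D=2\rho$. Our choices give $12q^2LD^2=\epsilon$.

*The predictor.* Let $L'=(1+\epsilon)L$, and write $\|u\|_q=(\sum_{\theta\in\mathcal N}u(\theta)^q)^{1/q}$. Define the positive, finite potentials
$$\Psi_t(X_1,\dots,X_t)=\int\Big\|\,k_{y_0}\prod_{i\le t}p_{i,X_i}\prod_{i>t}\varphi_{L'}(y_i-\cdot)\Big\|_q\,dy_0\,dy_{t+1}\cdots dy_n,$$
and predict
$$\hat p_t(x)=\frac{\Psi_t(X_1,\dots,X_{t-1},x)}{\Psi_{t-1}(X_1,\dots,X_{t-1})}.$$
This uses only information available at round $t$.

To see that $\hat p_t$ is a sub-probability density, fix $y_0,y_{t+1},\dots,y_n$ and set
$$u=k_{y_0}\prod_{i<t}p_{i,X_i}\prod_{i>t}\varphi_{L'}(y_i-\cdot).$$
Lemma 5 with $\mu\propto u^q$ gives
$$\int\|u\,p_{t,x}\|_q\,\nu(dx)\le\int\|u\,\varphi_{L'}(y_t-\cdot)\|_q\,dy_t.$$
Integrating over the fixed variables yields $\int\hat p_t\,d\nu\le1$.

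*The regret.* The predictions telescope to $\prod_t\hat p_t(X_t)=\Psi_n/\Psi_0$. By (8), $\Psi_n\ge\max_{\theta\in\mathcal N}\prod_tp_{t,X_t}(\theta)$. So the regret over $\mathcal N$ is at most $\ln\Psi_0$. Finally, the bound $\|\cdot\|_q\le e^{H/q}\|\cdot\|_\infty$ and (3) give
$$\ln\Psi_0\le\ln2+H/q+G_{s_0+nL'}(\mathcal N),$$
and $s_0+nL'=(1+2\epsilon)Ln$. ∎

**Summary.** If $\mathcal H$ has an accurate rounding whose log-cardinality is small relative to $n$, then no smooth logarithmic loss is much harder than the Gaussian one. The error terms involve neither the ambient dimension nor the diameter of $\mathcal H$ directly.

## 4 Sharp Minimax Regret over ℓ₁-Balls

In this section we write
$$U=d\,\psi(r/d),\qquad M=U+\ln(3d).$$

### 4.1 Rounding of ℓ₁-Balls

Maurey's sampling argument (Pisier, 1981) gives a rounding whose log-cardinality is controlled by $M$ in every regime.

**Lemma 7 (Rounding).** *For $0<\epsilon\le1$, the ball $\mathcal H_B$ has a $v$-rounding $\mathcal N\subset\mathcal H_B$ with $Lnv\le\epsilon U$ and $\ln|\mathcal N|\le C_1M/\epsilon$, where $C_1\ge1$.*

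*Proof.* Let $m=\lceil r^2/(\epsilon U)\rceil$. Let $\mathcal N$ consist of all averages of $m$ elements of $\{0,\pm Be_1,\dots,\pm Be_d\}$, with repetition allowed. Given $\theta\in\mathcal H_B$, average $m$ independent vectors that equal $B\operatorname{sign}(\theta_j)e_j$ with probability $|\theta_j|/B$, and $0$ with the remaining probability. This shows that $v=B^2/m$ is admissible, and hence $Lnv\le\epsilon U$.

Let $\chi(x)=(1+x)\ln(1+x)-x\ln x$. This function is increasing and concave, with $\chi(0)=0$. With $\beta=r/d$, the entropy bound on binomial coefficients gives
$$\ln|\mathcal N|\le\ln\binom{2d+m}m\le2d\,\chi\Big(\frac m{2d}\Big)\le\frac{2d}\epsilon\,\chi\Big(\frac{\beta^2}{2\psi(\beta)}\Big)+2d\,\chi\Big(\frac1{2d}\Big).$$
The last term is at most $1+\ln(1+2d)$. By Lemma 2, the continuous ratio $\chi\big(\beta^2/(2\psi(\beta))\big)/\psi(\beta)$ tends to $1/4$ as $\beta\to0$ and to $2$ as $\beta\to\infty$. It is therefore bounded, and the first term is at most $CU/\epsilon$. ∎

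### 4.2 Regret Bound

**Theorem 8 (Sharp adaptive minimaxity over ℓ₁-balls).** *For all $d,n\ge1$ and $L>0$ there is a single predictor $\hat p$ such that, for every $B>0$,*
$$\mathrm{REG}_n(\hat p\mid\mathcal H_B)\le U+CM\Big(\frac Mn\Big)^{1/7}+2\ln(U+2)+2.$$
*Conversely, every predictor, even one that knows $B$, has worst-case regret at least $U-2-\ln(1+U)$ in the Gaussian location model.*

*Proof.* The lower bound follows from (4) and Lemma 3.

For the upper bound, first fix $B$ and suppose $M\le n$. Take $\epsilon=(M/n)^{1/7}$, the rounding of Lemma 7, and $H=C_1M/\epsilon$. Since $\mathcal N\subset\mathcal H_B$, Lemmas 1 and 3 give
$$G_{(1+2\epsilon)Ln}(\mathcal N)\le\sqrt{1+2\epsilon}\;G_{Ln}(\mathcal H_B)\le(1+\epsilon)U.$$
Theorem 6 then bounds the regret by
$$U+\tfrac32\epsilon U+56C_1^{3/2}M\epsilon^{-5/2}\sqrt{M/n}+1\le U+CM(M/n)^{1/7}+1.\tag{9}$$
If $M>n$, use the uniform prior on the rounding with $\epsilon=1$. Its regret is at most $U/2+C_1M$, which is again bounded by the right side of (9).

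To adapt to $B$, let $B_j$ be the radius at which $U=j$, for $j=1,2,\dots$. Combine the predictors for the radii $B_j$ by Bayes' rule, with initial weights $1/(j(j+1))$. The combination loses at most $\ln(j(j+1))$ to the $j$-th predictor. Given $B$, take $j=\lceil U\rceil$. Then $\mathcal H_B\subset\mathcal H_{B_j}$, $j\le U+1$ and $j+\ln(3d)\le2M$. The claim follows from (9) at radius $B_j$. ∎

**Corollary 9 (Asymptotic value).** *Fix $B$ and $L$, and let $n\to\infty$ with $\ln d=o(n)$. Both $V_n(\mathcal H_B)$ and the regret of the predictor in Theorem 8 equal $(1+o(1))\,d\,\psi(r/d)$. In particular, both are asymptotic to*
$$\begin{cases}d\ln(r/d)&\text{if }r/d\to\infty,\\ d\,\psi(\beta)&\text{if }r/d\to\beta\in(0,\infty),\\ r\sqrt{2\ell}&\text{if }r/d\to0.\end{cases}$$
*If $\omega(1)=\ell=o(n^{1/15})$, both equal*
$$r\sqrt{2\ell-2\ln\ell+2-\ln(2\pi)+o(1)}.\tag{10}$$

*Proof.* By passing to subsequences, we may assume that $r/d$ is bounded away from zero or tends to zero.

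In the first case, Lemma 2 gives $U\asymp d\ln(1+r/d)$, which lies between $\ln(1+r)$ and $r$. Also $\ln(3d)=O(\ln r)$. In the second case, $U\sim r\sqrt{2\ell}$, and $\ln(3d)=\ell+\ln(3r)=O(U)$ because $\ell=o(r^2)$. In both cases $U\to\infty$ and $M\asymp U=o(n)$. Theorem 8 gives the first claim.

In the second case the error in Theorem 8 is $O\big(r\sqrt\ell\,(\ell/n)^{1/14}+\ln n\big)$. This is $o(r/\sqrt\ell)$ when $\ell^{15}=o(n)$, so Lemma 2 gives (10). ∎

## 5 Comparison of Minimax and Bayesian Predictors

Let $V_n^{\rm Bayes}(\mathcal H_B)$ be the infimum of the regret over Bayesian predictors. The prior may be any probability measure on $\mathbb R^d$ and may depend on $B,L,n,d$.

We first sharpen the ST prior by adding two side spikes and lightening its tails. Define a measure on $\mathbb R$ by
$$w_\lambda=\delta_0+A_\lambda(\delta_\lambda+\delta_{-\lambda})+e^{-\lambda|\theta|}\mathbf 1\{|\theta|\ge\lambda\}\,d\theta,\qquad A_\lambda=e^{-\lambda^2/2}\max_{0\le x\le\lambda}(e^{x^2/2}-1)e^{-\lambda x}.$$
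Its total mass is $Z_\lambda=1+2A_\lambda+2e^{-\lambda^2}/\lambda$.

**Lemma 10 (Three spikes and tails).** *If $f:\mathbb R^d\to\mathbb R$ is $1$-upper smooth in each coordinate separately, then*
$$w_\lambda^{\otimes d}[e^{-f}]\ge e^{-f(\theta^*)-\lambda\|\theta^*\|_1}\quad\text{for all }\theta^*.$$
*Moreover, $Z_\lambda-1\sim4e^{-2}\lambda^{-2}e^{-\lambda^2/2}$ as $\lambda\to\infty$.*

*Proof.* We first show that $w_\lambda[e^{u\theta-\theta^2/2}]\ge h_\lambda(u)$ for all $u$. By symmetry let $u=\lambda+x\ge0$.

- If $x\le0$, the central spike contributes $1=h_\lambda(u)$.
- If $0\le x\le\lambda$, the spikes at $0$ and $\lambda$ contribute $1+A_\lambda e^{\lambda^2/2+\lambda x}\ge e^{x^2/2}$.
- If $x\ge\lambda$, the right tail contributes $e^{x^2/2}\int_\lambda^\infty e^{-(\theta-x)^2/2}d\theta\ge e^{x^2/2}$.

For $d=1$, (1) gives $f(\theta)\le c-u\theta+\theta^2/2$ for some $c,u$, with equality at $\theta^*$. Hence $w_\lambda[e^{-f}]\ge e^{-c}h_\lambda(u)\ge e^{-f(\theta^*)-\lambda|\theta^*|}$. For general $d$, apply this to the first coordinate with the others fixed, then to the second with $\theta_1=\theta_1^*$, and so on.

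For the mass, put $y=\lambda x\in[0,\lambda^2]$. The function $\lambda^2(e^{x^2/2}-1)e^{-\lambda x}$ is at most $y^2e^{-y/2}/2$ and converges locally uniformly to $y^2e^{-y}/2$. Its maximum therefore tends to $2e^{-2}$. ∎

**Theorem 11 (Bayesian minimax regret).** *Fix $B$ and $L$, and let $n\to\infty$.*

*(i) If $\omega(1)=\ell=o(n)$, then*
$$V_n^{\rm Bayes}(\mathcal H_B)=r\sqrt{2\ell-\ln\ell+\ln8-2+o(1)}.$$

*(ii) If $r/d\to\beta\in(0,\infty)$, then $\liminf V_n^{\rm Bayes}(\mathcal H_B)/V_n(\mathcal H_B)>1$.*

*Proof.* Rescale the parameter by $\sqrt{Ln}$, so that the cumulative loss is $1$-upper smooth and the radius is $r$. By Lemma 10, the prior $(w_\lambda/Z_\lambda)^{\otimes d}$ has regret at most $\lambda r+d\ln Z_\lambda$.

Take $\lambda^2=2\ell-\ln\ell+\ln8-4$. Then $d\ln Z_\lambda\sim r/\lambda$, so the regret is at most $r\sqrt{\lambda^2+2+o(1)}$. This is the upper bound in (i). The lower bounds are proved in Appendix C. ∎

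In the regime of (10), the best prior thus pays an extra $(1+o(1))\,r\ln\ell/(2\sqrt{2\ell})$.

The upper bound just proved needs only $\ell\to\infty$. Together with Lemma 3 and Corollary 9, it shows that $V_n(\mathcal H_B)\sim d\,\psi(r/d)$ for fixed $B,L$ and *every* sequence $d=d_n$. It also needs only coordinatewise smoothness. For logistic regression with features in $[-1,1]^d$, this allows $L=1/4$ in place of $d/4$.

## 6 Implications and Related Work

### 6.1 Other Norm Balls

The comparison applies to every norm, provided the dimension is smaller than the horizon.

**Corollary 12.** *Let $\mathcal H$ be an origin-symmetric convex body in $\mathbb R^d$. Put $G=G_{Ln}(\mathcal H)$ and $M'=G+d$. If $M'\le n$, then*
$$G\le V_n(\mathcal H)\le G+CM'(M'/n)^{1/5}+1.$$

*Proof.* Rescale so that $Ln=1$. Let $A$ be the centered Euclidean ball of radius $\sqrt d$, let $E=\mathcal H\cap A$, and let $\epsilon=(M'/n)^{1/5}$. Choose a maximal set $\mathcal N\subset\mathcal H+\epsilon E$ whose pairwise distances exceed $\epsilon$ in the norm with unit ball $E$.

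Fix $\theta\in\mathcal H$ and a linear functional $a$, and let $z\in E$ maximize $a$. Some point of $\mathcal N$ lies in $\theta+\epsilon z+\epsilon E$. It belongs to $\theta+2\epsilon E$, and its $a$-value is at least $a(\theta)$. By separation, $\theta$ is in the convex hull of $\mathcal N\cap(\theta+2\epsilon E)$. So $\mathcal N\subset(1+\epsilon)\mathcal H$ is a $4\epsilon^2d$-rounding of $\mathcal H$.

Comparing volumes gives $|\mathcal N|\le(5/\epsilon)^d\operatorname{vol}\mathcal H/\operatorname{vol}E$. The function $y\mapsto\operatorname{vol}(\mathcal H\cap(y+A))$ is even and log-concave, so it is largest at $0$. Integrating it gives
$$\operatorname{vol}\mathcal H\cdot\operatorname{vol}A\le\operatorname{vol}(\mathcal H+A)\cdot\operatorname{vol}E.$$
We have $\operatorname{vol}A\ge2^d$, and $\operatorname{vol}(\mathcal H+A)\le(2\pi e)^{d/2}e^G$ by the definition of $G$. Therefore $\ln|\mathcal N|\le M'\ln(11/\epsilon)$. Theorem 6 and Lemma 1 now give
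$$V_n(\mathcal H)\le(1+\epsilon)^2G+2\epsilon^2d+56M'\big(\epsilon\ln(11/\epsilon)\big)^{3/2}+1\le G+C\epsilon M'+1.\qquad∎$$

### 6.2 Comparison to the ST Prior

Corollary 9 shows that the upper bound in (2) has the correct leading constant. The lower bound of Miyaguchi and Yamanishi (2019) passes through the expected risk, whereas Lemma 3 works with the Shtarkov integral itself.

Lemma 10 follows their envelope method and improves the constant $2/e$ in their complexity bound to $4/e^2$. They also showed a gap between Bayesian and unrestricted prediction for the one-dimensional penalized problem. Theorem 11 gives such a gap over high-dimensional balls, against priors that need not be products. The ST prior was later used by Pathak and Zhivotovskiy (2026) to bound the Gaussian width of the ℓ₁-ball.

### 6.3 Comparison to Gaussian Coding and Online Regression

Mourtada (2023) identified the Gaussian regret of a convex body with the logarithm of its Wills functional, characterized it up to universal constants, and treated the ℓ₁-ball as an example. The intrinsic volumes of that ball go back to Betke and Henk (1993), and their exponential profile appears in Kabluchko et al. (2026). We regard Lemmas 2 and 3 as a convenient form of these Gaussian computations. Our main contribution is the matching upper bound for all smooth logarithmic losses.

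Bayesian regret bounds based on (5) appear in Kakade and Ng (2005). Shamir (2020) developed them for logistic regression under norm constraints, and Wu et al. (2022) obtained the leading term $\frac d2\ln(n/d)$ for classes with bounded Hessian. For square loss, Gerchinovitz and Yu (2014) identified the change of regime at $d\asymp\sqrt n$. The function $\psi$ gives the exact constant through the corresponding transition in our problem.

### 6.4 Comparison to Gaussian Comparison Inequalities

A sub-Gaussian vector is dominated in convex order by a constant multiple of a Gaussian vector (van Handel, 2025; Song and Talagrand, 2026). That constant exceeds one even on the line (Zhang, 2026). Theorem 6 uses the division into many rounds to reach constant one, and it allows log-likelihoods that are not quadratic in $\theta$.

Several ingredients of its proof are borrowed. Lindeberg replacement with a smoothed maximum was used by Chatterjee (2005). The integrals in (6) are those defining Sibson's (1969) information radius. Predicting by averaging over simulated future rounds follows Rakhlin et al. (2012). To our knowledge, the one-round inequality (6) and its combination with localization are new.

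## 7 Conclusion

We determined the minimax regret for smooth logarithmic losses over ℓ₁-balls with its exact leading constant in every dimension, and with lower-order terms in a wide high-dimensional range. The Gaussian location model is asymptotically least favourable. Adaptation to the radius costs only a logarithmic term, and Bayesian prediction has a strictly positive price.

**Limitations and open problems.** The predictor of Theorem 8 needs $n$ and $L$, and we have no efficient implementation of it. The exponent $1/7$ is probably not optimal. The theorem is not sharp when $M$ is of order $n$ or larger. Some restriction is necessary, since the Gaussian model is not least favourable for $n=1$ (see the end of Appendix C). We do not know whether $V_n\sim U$ still holds when $n\to\infty$ and $B$ grows so quickly that $r\asymp d\gtrsim n$.

## Appendix A. Asymptotics of the Scalar Formula

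*Proof of Lemma 2.* Since $h_\lambda(x)$ is log-convex in $\lambda$, the function $\kappa$ is convex. It is analytic and not affine, hence strictly convex. It is also positive. Its closed form and the expansion of the normal tail give
$$\kappa(\lambda)=\ln\frac{\sqrt{2/\pi}}\lambda+o(1)\quad(\lambda\to0),\qquad\kappa(\lambda)\sim\frac{2\phi(\lambda)}{\lambda^3}\quad(\lambda\to\infty).$$
Thus the minimizer exists and is unique. The function $\psi$ is positive, strictly increasing and concave, and hence continuous.

We use twice the following fact. If convex functions converge pointwise on an open interval to a function with a unique minimizer, then their infima converge to its minimum.

As $\beta\to\infty$, put $\lambda=z/\beta$. Then $\lambda\beta+\kappa(\lambda)-\ln\beta\to z-\ln z+\ln\sqrt{2/\pi}$, so $\psi(\beta)=\ln\beta+O(1)$.

As $\beta=e^{-\ell}\to0$, let $\lambda_0^2=2\ell-2\ln\ell-\ln(2\pi)$. Then $\phi(\lambda_0)=\beta\ell$ and $\kappa(\lambda_0)\sim\beta/\lambda_0$. For $\lambda=\lambda_0+z/\lambda_0$,
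$$\frac{\lambda_0}\beta\big\{\lambda\beta+\kappa(\lambda)-\lambda_0\beta\big\}\to z+e^{-z},$$
whose minimum is $1$. Hence
$$\psi(\beta)=\beta\Big(\lambda_0+\frac{1+o(1)}{\lambda_0}\Big)=\beta\sqrt{\lambda_0^2+2+o(1)}.$$
The two limits also show that $\psi$ maps onto $(0,\infty)$. ∎

## Appendix B. Bounds on the Gaussian Minimax Regret

*Proof of Lemma 3.* Let $g(t)=G_1(\mathcal H_t)$, so that $G_{Ln}(\mathcal H_B)=g(r)$. Separating coordinates gives
$$\int\sup_\theta\varphi_1(y-\theta)e^{-\lambda\|\theta\|_1}\,dy=e^{d\kappa(\lambda)}.\tag{11}$$
Since $e^{\lambda r-\lambda\|\theta\|_1}\ge1$ on $\mathcal H_r$, we get $g(r)\le\lambda r+d\kappa(\lambda)$ for all $\lambda$. Thus $g(r)\le U$.

By Lemma 1, $g$ has a supergradient $\alpha\ge0$ at $r$, and $\alpha r\le g(r)$. Take $\lambda=\alpha+1/r$. Splitting the supremum in (11) over the shells $j-1\le\lambda\|\theta\|_1\le j$ gives
$$e^{d\kappa(\lambda)}\le\sum_{j\ge1}e^{g(j/\lambda)-j+1}\le e^{g(r)-\alpha r+1}\sum_{j\ge1}e^{-j/(\lambda r)}\le\lambda r\,e^{g(r)-\alpha r+1}.$$
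As $\lambda r=\alpha r+1\le U+1$, we conclude that
$$U\le\lambda r+d\kappa(\lambda)\le g(r)+2+\ln(1+U).\qquad∎$$

## Appendix C. Lower Bounds on the Bayesian Minimax Regret

We use only the Gaussian location model, with the parameter rescaled by $\sqrt{Ln}$. The likelihood ratio of $\theta$ against $0$ is $e^{\langle x,\theta\rangle-\|\theta\|_2^2/2}$, where the rescaled sample mean $x$ can be any point of $\mathbb R^d$. Put
$$F(x)=\max_{\|\theta\|_1\le r}\big\{\langle x,\theta\rangle-\tfrac12\|\theta\|_2^2\big\}.$$
A prior $\pi$ with regret $R$ satisfies $e^{F(x)}\le e^R\,\pi[e^{\langle x,\theta\rangle-\|\theta\|_2^2/2}]$ for all $x$.

Call a probability measure $Q$ on $\mathbb R$ *sub-Gaussian* if $Q[e^{\theta x}]\le e^{\theta^2/2}$ for all $\theta$. Integrating the last inequality against $Q^{\otimes d}$ gives, for every such $Q$,
$$V_n^{\rm Bayes}(\mathcal H_B)\ge\ln Q^{\otimes d}[e^F].\tag{12}$$

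*Proof of the lower bound in Theorem 11(i).* We use a three-point law in the spirit of Donoho and Johnstone (1994), placed here on the data. Let
$$u^2=2\ell-\ln\ell+\ln8,\qquad c=1-e^{-u^2/32},\qquad\eta=2ce^{-u^2/2},$$
and $Q=(1-\eta)\delta_0+\frac\eta2(\delta_u+\delta_{-u})$. This law is sub-Gaussian if $\eta(\cosh u\theta-1)\le e^{\theta^2/2}-1$ for all $\theta$.

- For $|\theta|\ge u/4$, the left side is at most $ce^{u|\theta|-u^2/2}\le ce^{\theta^2/2}\le e^{\theta^2/2}-1$.
- For $|\theta|\le u/4$, it is at most $u^2e^{-u^2/4}\theta^2$, which is at most $\theta^2/2$ for large $u$.

Under $Q^{\otimes d}$, the number $N$ of nonzero coordinates is binomial with mean $d\eta\sim ru/2\to\infty$. By Chebyshev's inequality, $N\ge d\eta-\sqrt{2d\eta}$ with probability at least $1/2$. On this event, the choice $\theta=rx/(Nu)$ gives
$$F(x)\ge ru-\frac{r^2}{2N}\ge ru-(1+o(1))\frac ru.$$
Since $\ell=o(n)$, we have $\ln2=o(r/u)$. Hence (12) gives $V_n^{\rm Bayes}(\mathcal H_B)\ge r\sqrt{u^2-2+o(1)}$. ∎

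*Proof of Theorem 11(ii).* Let $\lambda_*$ attain $\psi(\beta)$, and write $h=h_{\lambda_*}$. The function $h$ is continuously differentiable, and $h''$ jumps from $0$ to $1$ at $\lambda_*$. For a smooth $b$ compactly supported in $(0,\infty)$, integration by parts gives
$$\int h\,b^{(4)}=-b'(\lambda_*)+\int_{\lambda_*}^\infty h^{(4)}b.$$
Choose a narrow bump $b\ge0$ with $b'(\lambda_*)>0$ that makes this negative. By continuity, $\int h_\lambda b^{(4)}<0$ for all $\lambda$ in a closed interval $I\subset(0,\infty)$ around $\lambda_*$.

For small $t>0$, the measure $Q_t(dx)=(\phi(x)-tb^{(4)}(x))\,dx$ is a probability measure. It is sub-Gaussian because
$$Q_t[e^{\theta x}]=e^{\theta^2/2}-t\theta^4\int e^{\theta x}b(x)\,dx.$$
On $I$, the function $\kappa_t(\lambda)=\ln Q_t[h_\lambda]$ strictly exceeds $\kappa$ and converges to it uniformly as $t\to0$. Since $\lambda_*$ is the unique minimizer of $\lambda\beta+\kappa(\lambda)$, we can fix $t$ so small that $\lambda\beta+\kappa_t(\lambda)$ has a minimizer $\lambda$ in the interior of $I$. Then
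$$\kappa_t'(\lambda)=-\beta,\qquad\lambda\beta+\kappa_t(\lambda)>\psi(\beta).\tag{13}$$

Let $P=e^{-\kappa_t(\lambda)}h_\lambda Q_t$, a probability measure with exponential tails. Let $T(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. Direct calculation gives
$$P[|T|]=-\kappa_t'(\lambda)=\beta,\qquad xT-\tfrac12T^2-\ln h_\lambda=\lambda|T|.$$
Fix $0<\zeta<1$. Under $P^{\otimes d}$, the vector with coordinates $\theta_j=\zeta T(x_j)$ lies in $\mathcal H_r$ with probability tending to one. Changing measure from $Q_t^{\otimes d}$ to $P^{\otimes d}$ and applying the law of large numbers gives
$$\liminf\frac1d\ln Q_t^{\otimes d}[e^F]\ge\kappa_t(\lambda)+P\big[\zeta xT-\tfrac12\zeta^2T^2-\ln h_\lambda\big].$$
As $\zeta\uparrow1$, the right side tends to $\kappa_t(\lambda)+\lambda\beta$. The claim follows from (12), (13) and Corollary 9. ∎

**Remark.** The loss $f_x(\theta)=\frac12\|\theta\|_2^2-\langle x,\theta\rangle$ is $1$-upper smooth, and it is logarithmic for $\nu=Q_t^{\otimes d}$. Its one-round minimax regret over $\mathcal H_r$ is $\ln Q_t^{\otimes d}[e^F]$. So for $n=L=1$ and $B=\beta d\to\infty$, the value $V_1(\mathcal H_B)$ exceeds the Gaussian regret by a constant factor.

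## References

- U. Betke and M. Henk (1993). Intrinsic volumes and lattice points of crosspolytopes. *Monatsh. Math.* 115, 27–33.
- S. Chatterjee (2005). A simple invariance theorem. arXiv preprint.
- D. Donoho and I. Johnstone (1994). Minimax risk over ℓp-balls for ℓq-error. *Probab. Theory Related Fields* 99.
- S. Gerchinovitz and J. Y. Yu (2014). Adaptive and optimal online linear regression on ℓ¹-balls. *Theoret. Comput. Sci.* 519.
- Z. Kabluchko, A. Marynych and J. Prochno (2026). Intrinsic volumes of ℓp-balls and a continuum of Maxwell–Poincaré–Borel laws for their curvature measures. arXiv:2605.11995.
- S. Kakade and A. Ng (2005). Online bounds for Bayesian algorithms. *NIPS 17*.
- K. Miyaguchi and K. Yamanishi (2019). Adaptive minimax regret against smooth logarithmic losses over high-dimensional ℓ₁-balls via envelope complexity. *AISTATS*, PMLR 89, 3440–3448. arXiv:1810.03825.
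- J. Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- R. Pathak and N. Zhivotovskiy (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- A. Rakhlin, O. Shamir and K. Sridharan (2012). Relax and randomize: from value to algorithms. *NIPS 25*.
- G. I. Shamir (2020). Logistic regression regret: what's the catch? *COLT*. arXiv:2002.02950.
- Y. Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- R. Sibson (1969). Information radius. *Z. Wahrsch. Verw. Gebiete* 14.
- A. Song and M. Talagrand (2026). A very short proof of the subgaussian convex-order comparison theorem. arXiv:2610.07876.
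- R. van Handel (2025). On the subgaussian comparison theorem. arXiv preprint.
- C. Wu, M. Heidari, A. Grama and W. Szpankowski (2022). Precise regret bounds for log-loss via a truncated Bayesian algorithm. *NeurIPS*. arXiv:2205.03728.
- Y. Zhang (2026). Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819.
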